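# The Pivot Complexity of the Parametric Simplex Method for Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric simplex method (PSM) computes the regularization paths of the Dantzig selector and of CLIME. In experiments its number of pivots grows about linearly with the sparsity of the solution, but its theory has controlled only the cost of a single pivot. We bound the number of pivots for $n$ Gaussian observations with an arbitrary well-conditioned covariance matrix. Up to logarithmic factors, we prove that: (1) the expected number of pivots made at solutions with at most $k$ nonzero entries is $O(k\sqrt n)$; (2) for an $s$-sparse model, PSM reaches the statistically optimal regularization level in $O(s\sqrt n)$ pivots; (3) the rate $k\sqrt n$ is attained by the Dantzig selector for $k$ up to nearly $\sqrt n$. The estimators and the algorithm are left unchanged, and the only randomness used is that of the sample.

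## 1 Introduction

Several standard sparse estimators are linear programs whose constraint matrix is a sample covariance matrix. The basic example is the Dantzig selector (Candès and Tao, 2007). For a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, it solves
$$\min_\theta\|\theta\|_1\quad\text{s.t.}\quad \|n^{-1}X^\top(y-X\theta)\|_\infty\le\lambda. \tag{1.1}$$
Pang, Vanderbei, Liu and Zhao (2017) solve such programs by the parametric simplex method, which lowers $\lambda$ and pivots whenever the current basis stops being optimal. Related homotopies are due to James et al. (2009) and Asif and Romberg (2009). Pang et al. give conditions under which the iterates are sparse, so that each pivot is cheap. They also report that the number of pivots is roughly linear in the number of nonzero variables. The running time depends on this observation, which they support only by experiments.

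Earlier results do not settle the question. Parametric linear programs can have exponentially long paths (Murty, 1980), as can support vector machines and the Lasso (Gärtner et al., 2012; Mairal and Yu, 2012). Homotopies finish in $s$ steps under restrictive conditions on the design that keep variables from leaving the support (Donoho and Tsaig, 2008; Asif and Romberg, 2010). Polynomial smoothed bounds are known for the Lasso with $n\ge d$, which is a strongly convex problem (Li and Singer, 2018; Sharma, 2026).

Smoothed analysis of the simplex method perturbs all entries of the constraint matrix independently (Spielman and Teng, 2004; Huiberts et al., 2023; Bach and Huiberts, 2025). The analysis of Bach et al. (2025) randomizes the right-hand side and an auxiliary objective. Neither covers (1.1). There the objective is fixed, and the matrix $X^\top X$ is symmetric, has dependent entries, and is singular when $d>n$. To our knowledge, no polynomial pivot bound was known for the Dantzig selector or CLIME under general correlated Gaussian designs.

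We show that the expected number of pivots at sparsity at most $k$ is $\widetilde O(k\sqrt n)$, where $\widetilde O$ hides logarithms and powers of the condition number. This proves the linear dependence on sparsity, without any incoherence assumption. We also show that the factor $\sqrt n$ is necessary. Sampling error smooths the program, and a larger sample smooths it less.

The upper bound follows a principle of Huiberts et al. (2023) and Bach and Huiberts (2025): a parametric path has few bases with large primal and dual margins. Our contribution is to obtain both margins from a single Wishart matrix. We write the probability of a pivot as a Kac–Rice integral and create the margins by a deformation of the data of bounded rank. Along this deformation the Kac–Rice determinant is a rational function of bounded degree, so no estimate of the conditioning of the basis is needed.

The lower bound combines a folding construction with a Gaussian linear program. Folding appears in Ben-Tal and Nemirovski (2001) and was used for smoothed lower bounds by Huiberts et al. (2023). The exponent $3/2$ for Gaussian programs goes back to Borgwardt (1987).

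**Notations:** We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $A_{IJ}$ for a submatrix, and $\circ$ for the entrywise product. The letters $c,C$ denote positive absolute constants. We set $\ell_j=\log(ed/j)$.

## 2 Background

Let $Z$ have $n$ independent rows with law $N(0,\Sigma/n)$, and denote its columns by $Z_0,Z_1,\dots$. Then $G=Z^\top Z$ is the sample covariance matrix. For a set $V$ of $d$ column indices, consider the program
$$\min_{\theta\in\mathbb R^V}\|\theta\|_1\quad\text{s.t.}\quad\|b-G_{VV}\theta\|_\infty\le\lambda \tag{2.1}$$
and its dual
$$\max_{\mu\in\mathbb R^V}\ b^\top\mu-\lambda\|\mu\|_1\quad\text{s.t.}\quad\|G_{VV}\mu\|_\infty\le1. \tag{2.2}$$

**Dantzig Selector:** Take $Z=(y,X)/\sqrt n$, $V=\{1,\dots,d\}$ and $b=G_{V0}$. The target is the regression vector $\theta^*=\Sigma_{VV}^{-1}\Sigma_{V0}$.

**CLIME:** This estimator recovers a precision matrix column by column (Cai et al., 2011). For column $0$, take $V=\{0,\dots,d-1\}$ and $b=e_0$. The target is $\theta^*=\Sigma^{-1}e_0$.

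## 3 Pivot Complexity of the Parametric Simplex Method

**Preliminaries:** Put $r=b-G_{VV}\theta$ and $q=G_{VV}\mu$. In standard form, the primal variables are $\theta_i^\pm$ and $\lambda\mp r_i$. Their dual slacks are $1\mp q_i$ and $\mu_i^\pm$.

A basis is specified by a set $J$ of coefficients with signs $z$ and a set $I$ of tight constraints with signs $w$, where $|I|=|J|$ and $G_{IJ}$ is invertible. Its solutions are
$$\theta_J=G_{IJ}^{-1}(b_I-\lambda w),\qquad \mu_I=G_{JI}^{-1}z,$$
with all other entries zero. We call $|J|$ the *size* of the basis.

PSM starts from the empty basis and decreases $\lambda$. When a basic variable reaches zero, it makes a dual simplex pivot. Ties, if any, are broken by any rule that prevents cycling.

**Theory:** We use two assumptions.

**Assumption 3.1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

For the Dantzig selector, $\Sigma$ is the joint covariance of the response and the features. Thus $\kappa$ also bounds the signal-to-noise ratio.

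**Assumption 3.2.** The integer $k$ satisfies $1\le k\le d$ and $k\log(ed/k)\le cn$, for a sufficiently small absolute constant $c$.

This is the usual sample size requirement for estimating a $k$-sparse vector.

**Definition 3.3.** Given a stopping value $\lambda_N$, let $\Lambda=[\lambda_N,\infty)$ for the Dantzig selector and $\Lambda=[\lambda_N,\frac12-\frac1{16\kappa}]$ for CLIME. Let $N_k$ be the number of pivots that PSM makes at values $\lambda\in\Lambda$ from bases of size at most $k$.

For standardized variables and $n\ge C\kappa^2\log d$, the cutoff for CLIME omits only the first pivot, with high probability. Indeed, $\varrho=\max_{i\ne0}|G_{0i}|/G_{00}$ is then at most $1-1/(2\kappa)$, and the basis $I=J=\{0\}$ is optimal on $[\varrho/(1+\varrho),1]$.

**Theorem 3.4** (Upper Bound). Under Assumptions 3.1 and 3.2, for both estimators and every $\lambda_N>0$,
$$\mathbb E N_k\le C\kappa^C\,k\sqrt n\,\log^{3/2}(ed/k)\,\log(2+1/\lambda_N).$$

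The proof is in Appendix A. The theorem does not require $\theta^*$ to be sparse. In the following two settings, the restriction on the size of the bases can be removed.

**Corollary 3.5.** Suppose that Assumption 3.1 holds and $d\ge2$.

(i) Let $\|\theta^*\|_0\le s$ with $s\ge1$, let $n\ge C\kappa^2s\log d$, and let $\lambda_N=C\kappa\sqrt{\log d/n}$. For both estimators and every $\alpha>0$, with probability at least $1-\alpha-C/d$, the total number of pivots in $\Lambda$ is at most
$$\alpha^{-1}C\kappa^C s\sqrt n\,\log^{3/2}d\,\log n.$$

(ii) If $d\le cn$, the expected number of pivots on the entire Dantzig path, down to $\lambda=0$, is at most $C\kappa^Cd\sqrt n\log n$.

The proof is in Appendix B. The next theorem shows that both exponents in Theorem 3.4 are optimal.

**Theorem 3.6** (Lower Bound). There is an absolute constant $\kappa_0$ with the following property. Let $n$ be sufficiently large, and let
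$$\log^2n\le k\le\sqrt n/\log^4n,\qquad d\ge k,\qquad k\log d\le cn.$$
Then there is a covariance matrix satisfying Assumption 3.1 with $\kappa=\kappa_0$ and $\|\theta^*\|_0\le k$, and a stopping value $\lambda_N\ge ck^{-1/2}$, for which the Dantzig selector satisfies
$$\mathbb EN_k\ge \frac{c\,k\sqrt n}{\log^{7/2}n}.$$

The proof is in Appendix C. In this range, the worst expected pivot count over well-conditioned Gaussian models is therefore $\widetilde\Theta(k\sqrt n)$. Taking $d=k=\lceil\log^2n\rceil$ shows that no bound polynomial in $k$ and $d$ alone is possible.

## 4 Discussion

The lower bound concerns the worst covariance for a given sample size. It is consistent with the smaller counts that Pang et al. observe for independent features. We have not proved a matching lower bound for CLIME, or for $k$ above $\sqrt n$. The upper bound uses Gaussianity, and it does not cover the dense end of the path, where $k\log(ed/k)>cn$.

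# A Proof of Theorem 3.4

In Appendices A and B, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors bounded by $C\kappa^C$. Set
$$\delta_1=\big(C_1\kappa^{C_1}\sqrt{nk}\,\ell_k^{3/2}\big)^{-1},\qquad\delta=\delta_1/(C_2\kappa^{C_2}),$$
where $C_1,C_2$ are sufficiently large absolute constants. For $j\le k$ we have $j\ell_j\le k\ell_k$ and $j\ell_j^3\le Ck\ell_k^3$.

A *label* is a quadruple $(I,w,J,z)$ together with one marked basic variable. The label *occurs at* $\lambda>0$ if $G_{IJ}$ is invertible, the basis is optimal at $\lambda$, and the marked variable vanishes at $\lambda$ without vanishing identically. Distinct pivots give distinct occurring labels.

An occurring label is *separated* if:

- all unmarked basic variables are at least $\delta\lambda$;
- the dual slacks of all nonbasic variables are at least $\delta$;
- $\lambda_N/2\le\lambda\le C_3\kappa^{C_3}$ and $\|\mu\|_1\le C_3\kappa^{C_3}k$, for a sufficiently large absolute constant $C_3$.

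Fix an absolute constant $A$ such that there are at most $e^{(A-1)j\ell_j}$ labels of each size $j\ge1$. For CLIME, strong duality gives $\mu_0>0$ at every nonempty optimal basis, so we keep only labels with $0\in I$ and $w_0=1$. We discard the empty basis and, for CLIME, the basis with $J=\{0\}$. These account for at most two pivots.

**Lemma A.1.** For any data and any $\lambda_*>0$, the number of separated labels with $\lambda\in[\lambda_*,2\lambda_*]$ is $O(\sqrt k/\delta)$.

**Lemma A.2.** Every remaining label of size $j\le k$ satisfies
$$\mathbb P(\text{it occurs in }\Lambda)\le C\,\mathbb P(\text{it is separated})+Ce^{-Aj\ell_j}.$$

Sum Lemma A.2 over the labels. The error terms contribute $O(1)$. Applying Lemma A.1 on $O(\log(2+1/\lambda_N))$ dyadic intervals then proves Theorem 3.4.

### Proof of Lemma A.1

Take two separated labels. Denote their bases by $B,B'$, their marked variables by $i,i'$, their standard-form primal vectors by $x,x'$, and their dual slack vectors by $g,g'$. Adding the two duality gaps gives
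$$x^\top g'+x'^\top g=(\lambda-\lambda')(\|\mu'\|_1-\|\mu\|_1). \tag{A.1}$$
By separation, this quantity is zero or at least $\delta^2\lambda_*$.

If it is zero, then $B\setminus\{i\}\subset B'$ and $B'\setminus\{i'\}\subset B$. There are two cases.

- If $B=B'$, the labels correspond to the two endpoints of the optimality interval of $B$.
- Otherwise $B\setminus\{i\}=B'\setminus\{i'\}$. The dual solutions complementary to this set form a line, which contains at most two dual vertices. A nondegenerate vertex determines its basis.

Hence (A.1) vanishes between a given separated label and at most two others. We can therefore select at least a third of the separated labels so that (A.1) is positive for every selected pair.

Order the $N$ selected labels by $\lambda$. Their values of $\|\mu\|_1$ are then monotone. Applying Cauchy–Schwarz to consecutive pairs gives $(N-1)\delta\sqrt{\lambda_*}\lesssim\sqrt{\lambda_*k}$. □

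### Proof of Lemma A.2

If the marked variable is a coefficient $\theta_i^\pm$, let $(I',J')=(I,J\setminus\{i\})$. If it is a slack of constraint $i$, let $(I',J')=(I\cup\{i\},J)$. In both cases $|I'|=|J'|+1$. Put
$$T=\{0\}\cup I'\cup J,\qquad m=|T|\le2j+2,\qquad O=V\setminus T.$$
Standard Gaussian singular value bounds show that, outside an event of probability $Ce^{-Aj\ell_j}$,
$$(2\kappa)^{-1}\mathrm{Id}\preceq G_{TT}\preceq2\kappa\,\mathrm{Id}, \tag{A.2}$$
$$\|(\Sigma^{-1}G-\mathrm{Id})_{TT}\|\lesssim\sqrt{j\ell_j/n}. \tag{A.3}$$
For (A.3), note that after whitening it involves the sample covariance only on a fixed subspace of dimension at most $2m$.

**Step 1: The primal and dual solutions are not nearly parallel.** Suppose that the label occurs in $\Lambda$ and that (A.2) holds. Define
$$h=(1,-\theta)/\lambda\ \text{ for the Dantzig selector},\qquad h=-\theta/\lambda\ \text{ for CLIME}.$$
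For the Dantzig selector, also set $\mu_0=0$. Both $h$ and $\mu$ are supported on $T$. Let $p=Gh$ and $q=G\mu$. Then $p_i=r_i/\lambda$ for $i\ne0$, and for CLIME $p_0=1-1/\lambda$.

We have $\sqrt j=|q_J|\lesssim|\mu|$ and $|\mu|^2\lesssim\mu^\top q\le\|\mu\|_1\le\sqrt j\,|\mu|$. Strong duality gives
$$\|\theta\|_1+\lambda\|\mu\|_1=b^\top\mu\lesssim|\mu|,$$
and hence $\lambda\lesssim j^{-1/2}$. From $G_{JJ}\theta_J=b_J-r_J$ we get $|\theta|\lesssim1$. Finally, $|h|\gtrsim1/\lambda$, because $h_0=1/\lambda$ for the Dantzig selector and $|p_0|\ge1/(2\lambda)$ for CLIME. In summary,
$$|\mu|\asymp\sqrt j,\qquad\|\mu\|_1\asymp j,\qquad|h|\asymp1/\lambda\gtrsim\sqrt j. \tag{A.4}$$

We also claim that
$$\sin\angle(h,\mu)\gtrsim1. \tag{A.5}$$
For the Dantzig selector, this follows from $h_0\gtrsim|h|$ and $\mu_0=0$. For CLIME, there are at least $j/2$ indices $i\in J\setminus\{0\}$, and each satisfies
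$$|p_0q_i-p_iq_0|\ge(1-2\lambda)/\lambda\gtrsim1/\lambda.$$
So $p_T$ and $q_T$ span a parallelogram of area $\gtrsim\sqrt j/\lambda$. By (A.2), so do $h$ and $\mu$, which proves (A.5).

**Step 2: Margins outside $T$.** We first prove a scalar estimate. For $\xi\sim N(\nu,\sigma^2)$, let $F(t)=\mathbb P(|\xi|\le t)$ and $g=-\log F$. Then, for $t\in[\frac12,1]$ and $\ell\ge1$,
$$-g'(t)\le C(1+1/\sigma)\sqrt\ell\,\big(g(t)+e^{-\ell}\big). \tag{A.6}$$

To see this, let $x=(t-|\nu|)/\sigma$, and let $\phi$ be the standard normal density. Then $F'\le2\phi(x)/\sigma$. Integrating $\phi$ over an interval of length $\min\{1/\sigma,1/(1+x_-)\}$ ending at $x$ bounds $F$ from below, and gives
$$F'/F\le C(1+1/\sigma)(1+x_-).$$
If $F\le\frac12$, then $g\ge\max\{\log2,x_-^2/2\}$, and (A.6) follows. If $F>\frac12$, then $x>0$. Either $x\ge\sqrt{2\ell}$ and $\phi(x)\le e^{-\ell}$, or Mills' inequality gives $\phi(x)\le(1+x)(1-F)\le C\sqrt\ell\,g$. This proves (A.6).

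The columns $Z_T$ determine $\lambda,h,\mu$ and all optimality conditions indexed by $T$. They also determine $u=Zh$ and $v=Z\mu$. The remaining conditions are
$$|p_i|=|Z_i^\top u|\le1,\qquad|q_i|=|Z_i^\top v|\le1\qquad(i\in O).$$
Given $Z_T$, the rows of $Z_O$ have covariance at least $\mathrm{Id}/(\kappa n)$. We may therefore write $Z_O$ as a sum of two conditionally independent Gaussian matrices, the second of which has i.i.d. $N(0,1/(\kappa n))$ entries.

Condition on everything except the components of the columns of the second matrix along the projection of $u$ onto $v^\perp$. This fixes all $q_i$. By (A.2), (A.4) and (A.5), the $p_i$ with $i\in O$ become independent Gaussians with standard deviation $\gtrsim\sqrt{j/n}$.

Let $g_i$ be their functions from (A.6), and let $\Gamma(t)=j+\sum_{i\in O}g_i(t)$. Since $de^{-\ell_j}\le j$, we have
$$-\Gamma'\lesssim\sqrt{n\ell_j/j}\;\Gamma.$$
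If the conditional probability of feasibility is at least $e^{-Aj\ell_j}$, then $\Gamma(1)\le(A+1)j\ell_j$. Gronwall's inequality and the choice of $\delta_1$ give $\Gamma(1-\delta_1)-\Gamma(1)\le1$. Thus requiring $|p_i|\le1-\delta_1$ on $O$ loses at most a factor $e$, apart from an additive error $e^{-Aj\ell_j}$.

Repeat the argument with $u$ and $v$ exchanged. Let $\mathcal A$ be the event that the label occurs in $\Lambda$, that (A.2) and (A.3) hold, and that $|p_i|,|q_i|\le1-\delta_1$ for all $i\in O$. We have proved
$$\mathbb P(\text{the label occurs in }\Lambda)\le e^2\,\mathbb P(\mathcal A)+Ce^{-Aj\ell_j}. \tag{A.7}$$

**Step 3: An integral formula.** Let $H=(h_T,\mu_T)$ and $R=(p_T,q_T)$. These $m\times2$ matrices satisfy $G_{TT}H=R$. The label prescribes the entries
$$h_i=0\ \ (i\in V\setminus J'),\qquad p_i=\pm1\ \ (i\in I'\setminus\{0\}),\qquad\mu_i=0\ \ (i\notin I),\qquad q_i=z_i\ \ (i\in J).$$

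The matrix $Q=H^\top R$ is symmetric, so $\mu^\top p=h^\top q$. We use this relation to determine one further entry, called the *dependent entry*. It is $q_0$ for the Dantzig selector and $p_0$ for CLIME. Its coefficient in the relation is $\chi=h_0$ or $\chi=\mu_0$ respectively, and $\chi>0$ when the label occurs. Given the sign conditions, the relation reads
$$q_0=\frac{\|\mu\|_1+\|h_V\|_1}{h_0}\quad\text{(Dantzig)},\qquad1-p_0=\frac1\lambda=\frac{\|\mu\|_1+\|h\|_1}{\mu_0}\quad\text{(CLIME)}. \tag{A.8}$$

Collect the remaining entries of $(H,R)$ in a vector $a\in\mathbb R^{2m-1}$. Delete the equation for the dependent entry from $G_{TT}H=R$. What is left is a square linear system for $a$. Denote its determinant by $D(G)$.

The matrix of this system has a primal and a dual diagonal block, each made of a submatrix of $G_{TT}$ and fixed coordinate columns. The dual block is invertible exactly when $G_{IJ}$ is. Given this, at a solution with $\lambda>0$, the primal block is invertible exactly when the marked variable does not vanish identically. Thus the label occurs exactly when $D(G)\ne0$ and the solution satisfies the sign and feasibility inequalities.

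Fix $a$ with $\chi>0$ and $Q\succ0$. Let $Q=U^\top U$ be the Cholesky factorization, with $U$ upper triangular. Choose any $L$ for which $(H,L)$ is an invertible square matrix. Up to an orthogonal transformation of $\mathbb R^n$, the solutions of $G_{TT}H=R$ are
$$Z_T=\begin{pmatrix}U&U^{-\top}R^\top L\\0&Y\end{pmatrix}(H,L)^{-1},\qquad Y\in\mathbb R^{(n-2)\times(m-2)}. \tag{A.9}$$
The first two rows of this matrix are $U^{-\top}R^\top$.

Let $\varphi(Z)\propto\exp(-\frac n2\operatorname{tr}\Sigma^{-1}G)$ be the density of $Z$. Let $\mathcal E$ be an event that depends only on $G$ and on which the label occurs. The Kac–Rice formula, in its coarea form (see Azaïs and Wschebor, 2009), counts the nondegenerate solutions $a$ by integrating $|D|\varphi$ over their fibers. It gives
$$\mathbb P(\mathcal E,\ Q\succ0)=\int\Psi_{\mathcal E}(a)\,da,$$
where
$$\Psi_{\mathcal E}(a)=c_n\,\frac{(\det U)^{n-m-1}}{\chi\,|\det(H,L)|^{n-2}}\iint\mathbf 1_{\mathcal E}\,|D(G)|\,\varphi(Z)\,dY\,dZ_O. \tag{A.10}$$

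The prefactor is the product of the following Jacobians.

1. Passing from $Z_T$ to $(Z_TH,Z_TL)$ contributes $|\det(H,L)|^{-n}$.
2. Polar coordinates for $Z_TH$ contribute $c_n(\det U)^{n-3}\,dQ$.
3. Passing from the first two rows of $Z_TL$ to $L^\top R$ contributes $(\det U)^{-(m-2)}$.
4. The map $R\mapsto(H,L)^\top R$ contributes $|\det(H,L)|^2$, and resolving $Q_{12}=Q_{21}$ for the dependent entry contributes $1/\chi$.

The value of $\Psi_{\mathcal E}(a)$ does not depend on the choice of $L$.

**Step 4: A deformation that creates the margins.** Fix a point $(a,Y,Z_O)$ belonging to $\mathcal A$, where $L$ is an orthonormal basis of the orthogonal complement of the columns of $H$. For $t\in[0,2]$, define $a_t$ by the replacements
$$h_i\to h_i-t\delta z_i\quad(i\in J'),\qquad\mu_i\to\mu_i+t\delta w_i\quad(i\in I),$$
$$p_i\to(1-t\delta)p_i\quad(i\in(T\cap V)\setminus I'),\qquad q_i\to(1-t\delta)q_i\quad(i\in(T\cap V)\setminus J).$$
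All other entries of $a$ stay fixed, and the dependent entry is recomputed from (A.8). Define $Z_t$ by (A.9) at $a_t$, keeping the same $L$, $Y$ and $Z_O$. Let $G_t=Z_t^\top Z_t$.

For the Dantzig selector, $q_0$ changes by $O(\delta j\lambda)=O(\delta\sqrt j)$, and $\lambda$ does not change. For CLIME, $\mu_0\ge\|\theta\|_1\gtrsim1$ by (A.4), so $\lambda$ changes by a factor $1+O(\delta)$.

Now divide the two columns of each of $H,R,U,H_t,R_t,U_t$ by $|h|$ and $|\mu|$ respectively. By Step 1, the rescaled $H$ and $U$ have singular values $\asymp1$, and the rescaled $R$ has norm $O(1)$. All three change by $O(\delta)$. In particular, $Q_t$ remains positive definite.

Let $M=U^{-1}U_t$, in the original scaling. This matrix is upper triangular, and $|\mu|\lesssim|h|$, so $M=\mathrm{Id}+O(\delta)$. The deformation replaces $(u,v)$ by $(u,v)M$. Hence $p_i$ and $q_i$ change by $O(\delta)$ for $i\in O$, which is at most $\delta_1/2$ by the choice of $C_2$. The margins on $T$ are built into $a_t$. Therefore
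$$\text{for }t\in[1,2],\text{ the label is separated for }Z_t\text{ whenever }D(G_t)\ne0. \tag{A.11}$$

We next compare the weights in (A.10). Define
$$\Phi=(HM,L)(H_t,L)^{-1},\qquad W=R_tU_t^{-1}-\Phi^\top RU^{-1},\qquad K=\Phi-\mathrm{Id}+HU^{-1}W^\top.$$
These matrices are unaffected by the column rescaling. Since $\Phi L=L$, the matrix $\Phi-\mathrm{Id}$ has rank at most $2$. Both $\Phi-\mathrm{Id}$ and $W$ have norm $O(\delta)$. Thus $K$ has rank at most $4$ and norm $O(\delta)$.

By (A.9), the difference $(Z_t)_T-Z_T\Phi$ equals $W^\top$ in its first two rows and vanishes elsewhere. Extending $K$ by zeros, we obtain $Z_t=Z(\mathrm{Id}+K)$. Moreover,
$$W^\top H_t=U_t-UM=0,$$
so $\operatorname{tr}(HU^{-1}W^\top)=O(\delta^2)$. Consequently,
$$\log\det\Phi=\operatorname{tr}K+O(\delta^2).$$

The prefactor in (A.10) is multiplied by $(\det\Phi)^ne^{O(m\delta)}$. The density $\varphi$ is multiplied by $\exp\{-n\operatorname{tr}(\Sigma^{-1}GK)+O(n\delta^2)\}$. The leading terms cancel. By (A.3), the logarithm of the product of these two factors is
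$$-n\operatorname{tr}\big((\Sigma^{-1}G-\mathrm{Id})K\big)+O(n\delta^2+m\delta)=O\big(\delta\sqrt{nj\ell_j}+n\delta^2+m\delta\big). \tag{A.12}$$
This has absolute value at most $1$ by the choice of $\delta$.

**Step 5: The determinant.** Let $H^+=(H^\top H)^{-1}H^\top$. Formula (A.9) gives
$$(G_t)_{TT}=R_tQ_t^{-1}R_t^\top+P_t^\top Y^\top YP_t,\qquad P_t=L^\top-L^\top H_t(H^+H_t)^{-1}H^+.$$
Hence $(G_t-G)_{TT}$ has rank at most $8$. Its entries are polynomials in $t$, of degree bounded by an absolute constant, divided by the polynomial
$$\Pi(t)=\chi_t^3\,\det Q_t\,\det(H^+H_t)^2.$$
By Step 4, $\Pi(t)/\Pi(0)\in[\frac12,2]$ on $[0,2]$.

The matrix defining $D(G_t)$ differs from its value at $t=0$ by a matrix of rank at most $16$. Expand the determinant in the minors of this difference. All minors of order above $16$ vanish, so $\Pi(t)^{16}D(G_t)$ is a polynomial whose degree is bounded by an absolute constant. All norms on the space of such polynomials are equivalent. Therefore
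$$|D(G)|\le C\int_1^2|D(G_t)|\,dt. \tag{A.13}$$

Let $\mathcal S$ be the event that the label is separated. Combining (A.10)–(A.13) gives
$$\Psi_{\mathcal A}(a)\le C\int_1^2\Psi_{\mathcal S}(a_t)\,dt.$$
For each $t$, the map $a\mapsto a_t$ is affine, with determinant at least $(1-2\delta)^{2m}\ge\frac12$. Integrating over $a$ yields $\mathbb P(\mathcal A)\le C\,\mathbb P(\mathcal S)$. Together with (A.7), this proves the lemma. □

# B Proof of Corollary 3.5

**Lemma B.1** (Raskutti et al., 2010). Let $Z$ have $p$ columns and $n$ independent $N(0,\Sigma/n)$ rows. With probability at least $1-Ce^{-cn}$, every $x\in\mathbb R^p$ satisfies
$$|Zx|\ge\tfrac14|\Sigma^{1/2}x|-9\max_i\Sigma_{ii}^{1/2}\sqrt{\log p/n}\,\|x\|_1.$$

*Proof of (i).* The sparsity argument is standard; compare Bickel et al. (2009) and Lemma B.3 of Pang et al. (2017). Let $k=\lceil C\kappa^2s\rceil$. If $k\ge d$, apply Theorem 3.4 with $d$ in place of $k$, and then Markov's inequality.

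Otherwise, with probability at least $1-C/d$, the following three statements hold: $\|b-G_{VV}\theta^*\|_\infty\le\lambda_N/2$; Lemma B.1 holds for $Z_V$; and every principal $k\times k$ submatrix of $G$ has norm at most $2\kappa$.

Let $\theta$ be optimal at some $\lambda\ge\lambda_N$, and put $\Delta=\theta-\theta^*$. Since $\theta^*$ is feasible, $\|\Delta\|_1\le2\sqrt s\,|\Delta|$. Lemma B.1 then gives $|\Delta|\le8\sqrt\kappa\,|Z_V\Delta|$. Also $|Z_V\Delta|^2\le\frac32\lambda\|\Delta\|_1$, so
$$|Z_V\Delta|^2\le C\kappa s\lambda^2.$$
Every tight constraint $i$ has $|(G_{VV}\Delta)_i|\ge\lambda/2$. If there were $k$ of them, we would have $k\lambda^2/4\le2\kappa|Z_V\Delta|^2$, contradicting the choice of $k$. So every pivot in $\Lambda$ is counted by $N_k$. Theorem 3.4 and Markov's inequality complete the proof. □

*Proof of (ii).* Lemma A.2 also holds for $\lambda_N=0$, with the same proof. When a label occurs at $\lambda$, we have $|J'|\le d-1$, so some coordinate of $\theta=G_{VV}^{-1}(b-r)$ is zero. Hence some least squares coefficient has absolute value at most $\lambda\sqrt d\,\|G_{VV}^{-1}\|$.

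Given $X$, each least squares coefficient is Gaussian with variance at least $1/(\kappa n\|G_{VV}\|)$. The probability that any label occurs below $2\lambda_*$ is therefore
$$\lesssim\lambda_*\,d^{3/2}\sqrt n\ \mathbb E\big[\|G_{VV}^{-1}\|\,\|G_{VV}\|^{1/2}\big]\lesssim\lambda_*n^2.$$
Multiply the bound of Lemma A.1 by this probability, capped at one, and sum over dyadic $\lambda_*$. The result is $O(\delta^{-1}\sqrt d\log n)=O(d\sqrt n\log n)$. □

# C Proof of Theorem 3.6

In this appendix all implicit constants are absolute, and $o(1)$ refers to $n\to\infty$. Our construction folds the parameter into roughly $\sqrt{n/k}$ oscillations. Each oscillation drives a Gaussian linear program through roughly $k^{3/2}$ pivots. We first show that the solution of a Gaussian program moves quickly.

**Lemma C.1.** Let $(S_j,c_j)$, $1\le j\le N$, be i.i.d. nondegenerate Gaussian vectors in $\mathbb R^m\times\mathbb R$, with $\operatorname{Cov}(S_j)\preceq v^2\,\mathrm{Id}$ and $m\ge16$. Fix $\xi\ne0$ and $\xi'$. There is an absolute constant $c_*>0$ such that the following holds with probability at least $0.99$. If $\min\{c^\top\zeta:S\zeta=\xi,\ \zeta\ge0\}$ has an optimal basis $B$, then at least $3m/4$ coordinates of $S_B^{-1}\xi'$ have absolute value at least
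$$\frac{c_*}{v\sqrt m}\operatorname{dist}\big(\xi',\operatorname{span}(\xi,S_B\mathbf 1)\big).$$

*Proof.* Almost surely the program is primal and dual nondegenerate. Fix $B$, and let $\zeta=S_B^{-1}\xi$ and $\pi=S_B^{-\top}c_B$. Let $\phi$ be the density of one column. In the coordinates $(\pi,\zeta,S_B|_{\zeta^\perp})$, the density of $(S_B,c_B)$ is
$$|\zeta|^{-m}\det(S_B)^2\prod_{j\in B}\phi(S_j,S_j^\top\pi).$$
Whether $B$ is optimal depends only on $\zeta$, $\pi$ and the columns outside $B$. For fixed $\pi$, the product is proportional to the density of i.i.d. Gaussian columns. Their covariance is a conditional covariance of $S_j$, and so is at most $v^2\,\mathrm{Id}$.

Condition on the optimality of $B$ and on $\pi$, $\zeta$ and $S_B\mathbf 1$. Let $\mathcal W=\{\zeta,\mathbf 1\}^\perp$, and let $P$ be the projection onto $\{\xi,S_B\mathbf 1\}^\perp$. Both spaces have dimension $m-2$ almost surely. Since $\mathcal W\perp\mathbf 1$, the common mean of the columns drops out on $\mathcal W$. In orthonormal coordinates,
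$$PS_B|_{\mathcal W}=\Gamma^{1/2}\Xi,\qquad\Gamma\preceq v^2\,\mathrm{Id},$$
where the law of $\Xi$ is that of a standard Gaussian square matrix reweighted by $(\det\Xi)^2$.

The $\mathcal W$-component of $S_B^{-1}\xi'$ is $\Xi^{-1}\Gamma^{-1/2}P\xi'$. The distance from one row of $\Xi$ to the span of the others has density proportional to $x^2e^{-x^2/2}$, which is the $\chi_3$ law. By rotation invariance, the norm of this component is distributed as $|\Gamma^{-1/2}P\xi'|/\chi_3$. It is therefore at least $c|P\xi'|/v$ with probability $0.995$.

Rotations of $\mathcal W$ preserve the conditional law and fix the other component of $S_B^{-1}\xi'$. So the direction of the $\mathcal W$-component is uniform, given its norm and the other component. All but two coordinate vectors have a projection onto $\mathcal W$ of length at least $\frac12$. Each such coordinate of $S_B^{-1}\xi'$ is smaller in absolute value than $\epsilon/\sqrt m$ times the norm above with probability at most $C\epsilon$. Markov's inequality, with $\epsilon$ a small constant, completes the proof. □

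**Step 1: The hard program.** Let $\rho=\sqrt{k/n}$ and $\eta=1/\log^2n$. Choose an integer $K$ such that $\omega=2^{-K}$ lies in $[\rho/\eta,2\rho/\eta)$. Then $K\asymp\log n$. Let $m$ be the largest even integer not exceeding $k/(6K)$. Note that $m\to\infty$ and $\omega\sqrt k=o(1)$.

Let $M$ be an $m\times N$ matrix with i.i.d. $N(0,1/m)$ entries, where $N=C_0m$ and $C_0$ is a large constant. With probability $1-o(1)$, for all $\pi$ and $\zeta$,
$$\|M\|\le C,\qquad\sum_j(M_j^\top\pi)_+\ge\sqrt m\,|\pi|,\qquad|\zeta|\lesssim|M\zeta|+\sqrt{\log m/m}\,\|\zeta\|_1. \tag{C.1}$$
The last bound is Lemma B.1. For the middle bound, the sum has mean at least $N/(3\sqrt m)$ for a unit vector $\pi$. Its largest deviation over the sphere is $O(\sqrt N)$, by symmetrization, contraction and Gaussian concentration.

Fix $f\in\{\pm1\}^m$ orthogonal to $\mathbf 1$, and a constant $C_1$ to be chosen in Step 3. The variables of the hard program are $x_l^\pm\in\mathbb R^m_+$ for $1\le l\le K$, and $\zeta\in\mathbb R^N_+$. Writing $\bar x_l=x_l^++x_l^-$, the program is
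$$\begin{aligned}\min\quad&\tfrac18\sum_l2^{-l}\mathbf 1^\top\bar x_l+\omega\mathbf 1^\top\zeta\\ \text{s.t.}\quad&x_1^+-x_1^-=(t-\tfrac12)\mathbf 1,\\ &x_l^+-x_l^--\bar x_{l-1}=-2^{-l}\mathbf 1\qquad(2\le l\le K),\\ &M\zeta-(\eta/m)\mathbf 1\mathbf 1^\top\bar x_K=C_1\rho f.\end{aligned}$$
Abbreviate it as $\min\{c^\top x:A_0x=b_0+te,\ x\ge0\}$. It has $a=(K+1)m\asymp k$ rows, and $e$ is the indicator of the first $m$ rows. We call the last $m$ rows *inner*.

Fix $t\in[0,1]$ with $\operatorname{dist}(t,\omega\mathbb Z)\ge\omega/4$. These values of $t$ form a set of measure $\frac12$. Put $t_0=t$ and $t_l=|t_{l-1}-2^{-l}|$. Then $t_l$ is the distance from $t$ to the odd multiples of $2^{-l}$. Hence $\omega/4\le t_l\le2^{-l}$ and $dt_l/dt=\pm1$.

Let $\epsilon_l$ be the sign of $t_{l-1}-2^{-l}$. Define a reference point $x^0$ by $x_l^{\epsilon_l}=t_l\mathbf 1$, with all other variables zero. It satisfies all rows except the inner ones.

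Give the inner rows the multiplier $0$. Give the rows of level $l$ the multiplier $\pi_l$ defined by
$$\epsilon_l\pi_l-\pi_{l+1}=2^{-l}/8,\qquad\pi_{K+1}=0.$$
By induction, $|\pi_{l+1}|\le(2^{-l}-\omega)/8$. The variables $x_l^{\epsilon_l}$ have reduced cost zero, and the variables $x_l^{-\epsilon_l}$ have reduced cost
$$2(2^{-l}/8+\pi_{l+1})\in[\omega/4,1/4]. \tag{C.2}$$

**Step 2: The covariance matrix.** Introduce variables $s\in\mathbb R^a$. Put $\gamma=(\mathbf 1-c)/a$ and $\tau=s+(\gamma^\top x)\mathbf 1$. For a large constant $\lambda_0$, define a matrix $A$ and a vector $\beta$ by
$$A\binom sx=\binom{\tau+(A_0x-e\circ\tau)}{\tau-(A_0x-e\circ\tau)},\qquad\beta=(\lambda_0+2)\mathbf 1+\binom{b_0-2e}{-(b_0-2e)}.$$
Let $P$ be the row operation
$$P\binom{g^+}{g^-}=\frac12\binom{g^++g^-}{g^+-g^-+e\circ(g^++g^-)}.$$
For $\lambda=\lambda_0-t$, it transforms the system $A(s,x)=\beta-\lambda\mathbf 1$ into
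$$\tau=(2+t)\mathbf 1,\qquad A_0x=b_0+te. \tag{C.3}$$
The objective satisfies $\mathbf 1^\top s+\mathbf 1^\top x=\mathbf 1^\top\tau+c^\top x$.

Extend the reference point by $\tau^0=(2+t)\mathbf 1$, and denote it by $\theta^0$ in the coordinates $(s,x)$. Extend the reference multipliers by $1$ on the $\tau$-rows, and denote them by $\pi^0$. All entries of $P^\top\pi^0$ lie in $[\frac38,\frac58]$.

Let $\mathcal R$ and $\mathcal C$ be disjoint sets of features indexing the rows and the columns of $A$. Together they contain at most $6Km\le k$ features. Generate one observation from independent standard Gaussians $X_{\mathcal R}$, $\varepsilon$ and $g$ by
$$y=\beta^\top X_{\mathcal R}+|\beta|\varepsilon,\qquad X_{\mathcal C}=A^\top\big(X_{\mathcal R}-\varepsilon\beta/|\beta|\big)+g.$$
All other features are independent standard Gaussians, so $\theta^*$ is $k$-sparse. We have
$$\Sigma_{\mathcal{RR}}=\mathrm{Id},\qquad\Sigma_{\mathcal{RC}}=A,\qquad\Sigma_{\mathcal R0}=\beta,\qquad\Sigma_{\mathcal C0}=0,$$
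$$\Sigma_{\mathcal{CC}}=A^\top\big(\mathrm{Id}+\beta\beta^\top/|\beta|^2\big)A+\mathrm{Id}.$$

Under (C.1), $\|A\|\le C$. The vector $(y/|\beta|,X)$ is then the image of a standard Gaussian vector under a block triangular map with bounded norm and bounded inverse. It therefore satisfies Assumption 3.1 with an absolute constant $\kappa_0$. Rescaling $y$ only rescales $\lambda$ and $\theta$, so we work with the unscaled response. In the normalized model, the stopping value is $\lambda_N=(\lambda_0-1)/|\beta|\asymp k^{-1/2}$.

We will need the bound
$$\|\Sigma_{\mathcal{CC}}\theta^0\|_\infty\le C, \tag{C.4}$$
where, for large $n$, the constant does not depend on $\lambda_0\ge10$ or on $C_1$. To verify it, note that the columns of $A$ have bounded $\ell_1$ norm apart from the entries coming from $M$. In $A^\top A\theta^0$ and $A^\top\beta$, the matrix $M^\top$ acts only on vectors of length $O(\rho\sqrt m)=o(1)$. Hence $\|A^\top A\theta^0\|_\infty\le C$ and $\|A^\top\beta\|_\infty\le C\lambda_0$. Also $|\beta^\top A\theta^0|/|\beta|^2\le C/\lambda_0$, and (C.4) follows. We fix $\lambda_0$ to exceed the constant in (C.4) by at least $10$.

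**Step 3: The optimal basis of the sample problem.** Consider the restricted sample problem
$$\min\mathbf 1^\top\theta_{\mathcal C}\quad\text{s.t.}\quad G_{\mathcal{RC}}\theta_{\mathcal C}=b_{\mathcal R}-\lambda\mathbf 1,\qquad\theta_{\mathcal C}\ge0.$$
After the transformations of Step 2, its equations are (C.3), with an error $E$ in the matrix and an error $e'$ in the right-hand side. Put
$$\nu=e'-E(\tau^0,x^0),\qquad\nu^*=E^\top\pi^0.$$
Given $M$ satisfying (C.1), each entry of $E$, $\nu$ and $\nu^*$ is a centered sample covariance. For $E$ the two variances are $O(1)$. For $\nu$ and $\nu^*$ they are $O(1)$ and $O(k)$. So with probability $1-o(1)$,
$$\max_{i,j}|E_{ij}|\lesssim\sqrt{\log n/n},\qquad\|\nu\|_\infty+\|\nu^*\|_\infty+\|b_{\mathcal C}\|_\infty\lesssim\rho\sqrt{\log n}.$$
The first bound also holds for $G-\Sigma$ on $\mathcal R\cup\mathcal C$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms of these error matrices are thus $O(k\sqrt{\log n/n})=O(\log^{-7/2}n)$.

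By a second moment bound, the inner part of $\nu$ satisfies $|\nu_{\rm in}|\le C_2\rho\sqrt m$ with probability at least $0.99$. Here $C_2$ does not depend on $C_1$ for large $n$. We set $C_1=10C_2$.

Call the rows that are not inner *outer*. Let $F$ consist of the variables $\tau$ and $x_l^{\epsilon_l}$. Let $D$ and $W$ be the outer and inner blocks of the sample matrix on the columns $F$. Without the error, $D$ is a direct sum of an identity matrix and bidiagonal sign matrices of order $K$. Hence, in all three operator norms, $D^{-1}$ has norm at most $2K$ and $W$ has norm at most $2\eta$.

Set the variables $x_l^{-\epsilon_l}$ to zero. The outer primal equations and the dual equations for $F$ give
$$x_F=x_F^0+D^{-1}(\nu_{\rm out}-E_{{\rm out},\zeta}\,\zeta),\qquad\pi_{\rm out}=\pi^0_{\rm out}-D^{-\top}(\nu^*_F+W^\top\pi_{\rm in}). \tag{C.5}$$
What remains is the *inner program* $\min\{\tilde c^\top\zeta:S\zeta=\xi,\ \zeta\ge0\}$, where
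$$\begin{aligned}S&=M+E_{{\rm in},\zeta}-WD^{-1}E_{{\rm out},\zeta},\\ \xi&=C_1\rho f+\eta t_K\mathbf 1+\nu_{\rm in}-WD^{-1}\nu_{\rm out},\\ \tilde c&=\omega\mathbf 1-\nu^*_\zeta+E_{{\rm out},\zeta}^\top D^{-\top}\nu^*_F.\end{aligned}$$
Write $\xi'=d\xi/dt$. The preceding bounds give
$$\|S-M\|=o(1),\qquad\|\tilde c-\omega\mathbf 1\|_\infty=o(\omega),\qquad\|\xi'\mp\eta\mathbf 1\|_\infty=o(\eta),$$
$$|\xi-C_1\rho f-\eta t_K\mathbf 1|\le\tfrac15C_1\rho\sqrt m,\qquad\eta t_K\le2\rho. \tag{C.6}$$

The dual feasible set $\{S^\top\pi_{\rm in}\le\tilde c\}$ contains $0$. By (C.1), all its points satisfy $|\pi_{\rm in}|\lesssim\omega\sqrt m$. So the inner program has an optimal basis $B$, and its value is $O(\rho\omega m)$. Using (C.1) once more,
$$\|\zeta\|_1\lesssim\rho m,\qquad|\zeta|\lesssim\rho\sqrt{m\log m}=o(1). \tag{C.7}$$

We now check that this solution, with dual vector $\mu_{\mathcal R}=P^\top\pi$, solves the full Dantzig problem.

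- By (C.5) and (C.7), $\|x_F-x_F^0\|_\infty\lesssim K\rho\sqrt{\log n}=o(\omega)$. Hence the variables $x_l^{\epsilon_l}$ are positive. So is $s$, because $\gamma^\top x=o(1)$.
- We have $\|\pi_{\rm in}\|_1\lesssim\omega m$ and $\|W^\top\pi_{\rm in}\|_\infty\lesssim\eta\omega$. By (C.5), $\|\pi_{\rm out}-\pi^0_{\rm out}\|_\infty=o(\omega)$, and the reduced costs (C.2) change by $o(\omega)$. The reduced costs of $\zeta$ are nonnegative and $o(1)$. Since $q_{\mathcal C}$ is one minus the reduced cost, its entries lie in $[\frac12,1]$.
- We have $\|\pi-\pi^0\|_\infty=o(1)$. Hence the entries of $\mu_{\mathcal R}$ and of $q_{\mathcal R}=G_{\mathcal{RR}}\mu_{\mathcal R}$ lie in $[\frac13,\frac23]$.
- We have $|\theta_{\mathcal C}-\theta^0|=o(1)$. Hence $r_{\mathcal C}=-\Sigma_{\mathcal{CC}}\theta^0+o(1)$ entrywise, and $\|r_{\mathcal C}\|_\infty<\lambda$ by (C.4).
- The remaining features are independent of this solution. With probability $1-o(1)$, they satisfy $|r_i|,|q_i|\le C\sqrt{k\log d/n}<\frac12$.

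The inner program is almost surely nondegenerate, because its data have a conditional density, as Step 4 shows. Thus the basis with $I=\mathcal R$ and columns $s$, $x_l^{\epsilon_l}$ and $B$ is *strictly optimal* at $\lambda$: its basic variables and its nonbasic dual slacks are all positive. Its size is at most $k$, and $d\theta_B/d\lambda=-S_B^{-1}\xi'$.

**Step 4: The coefficients move quickly.** Let $\mathcal F$ be generated by the samples of $y$ and of all features other than those indexed by $\zeta$. Then $\mathcal F$ is independent of $M$, and it determines $D$, $W$, $\xi$ and $\xi'$.

Condition on $\mathcal F$, leaving $M$ random. The columns $Z_j$ indexed by $\zeta$ are then i.i.d. nondegenerate Gaussian vectors. The pair $(S_j,\tilde c_j)$ is the image of $Z_j$ under a fixed affine map. This map is onto, because $Z_{\mathcal R}$ has full column rank and the outer multipliers at $\pi_{\rm in}=0$ are nonzero.

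On an $\mathcal F$-event of probability $1-o(1)$, we have $\operatorname{Cov}(Z_j)\preceq(C/m)\,\mathrm{Id}$, and the linear part of $Z_j\mapsto S_j$ has norm $O(1+\eta K)=O(1)$. So Lemma C.1 applies with $v^2=C/m$.

For each fixed set $B$ of size $m$, the vector $M_B\mathbf 1$ is standard Gaussian. Its distance from $\operatorname{span}(\xi,\xi')$ is below $c\sqrt m$ with probability at most $(Cc)^{m-2}$. For small $c$, a union bound over the at most $2^N$ sets excludes this for every $B$.

Next, $|S_B\mathbf 1-M_B\mathbf 1|=o(\sqrt m)$ and $|S_B\mathbf 1|\lesssim\sqrt m$. By (C.6), $\sin\angle(\xi,\xi')\gtrsim1$. After normalization, the three vectors $\xi$, $\xi'$ and $S_B\mathbf 1$ therefore span a volume bounded away from zero. This gives
$$\operatorname{dist}\big(\xi',\operatorname{span}(\xi,S_B\mathbf 1)\big)\gtrsim|\xi'|\asymp\eta\sqrt m.$$

Let $\varepsilon^*=Z_0-Z_V\theta^*$. Given $M$ satisfying (C.1) and the design, this is an isotropic Gaussian vector whose coordinates have standard deviation $\asymp\rho$. With probability at least $0.99$, all columns indexed by $\zeta$ have $|Z_j|\le C$, and all but $m/8$ of them have $|Z_j^\top\varepsilon^*|\le C\rho$. By (C.7), all but $m/8$ indices $j\in B$ have $\theta_j\le C\rho$.

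We now combine these events. For each admissible $t$, with probability at least $\frac12$, (C.1) holds and there is a strictly optimal basis of size at most $k$ in which at least $m/2$ basic coefficients satisfy
$$|d\theta_j/d\lambda|\ge c\eta\sqrt m,\qquad|\theta_j|\le C\rho,\qquad|Z_j^\top\varepsilon^*|\le C\rho,\qquad|Z_j|\le C. \tag{C.8}$$

**Step 5: Counting the pivots.** Fix $M$ satisfying (C.1), and fix the design. Fix a basis whose nonbasic dual slacks are positive, and an index $j\in J$. The slope $\dot\theta_j=d\theta_j/d\lambda$ does not depend on the response.

Adding $uZ_j$ to $Z_0$ adds $u$ to $\theta_j$ and changes no other basic variable. We can therefore write $Z_0=y'+uZ_j$, with $y'$ in a fixed hyperplane, so that $\theta_j=u+\lambda\dot\theta_j$ and all other basic variables depend only on $(y',\lambda)$. Let $\psi(y',u)$ be the density of these coordinates.

Let $\mathcal H$ be the event that $\theta_j$ crosses zero at some $\lambda\in(\lambda_0-1,\lambda_0)$ at which all other basic variables are positive. Substituting $u=-\lambda\dot\theta_j$ gives
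$$\mathbb P(\mathcal H)=\int_{\lambda_0-1}^{\lambda_0}\!\int|\dot\theta_j|\,\psi(y',-\lambda\dot\theta_j)\,\mathbf 1\{\text{the other basic variables are positive}\}\,dy'\,d\lambda.$$
Under the last three conditions of (C.8), replacing $Z_0$ by $Z_0-\theta_jZ_j$ changes its log density by $O(1)$. Hence $\psi(y',u)\le C\psi(y',-\lambda\dot\theta_j)$. The values of $u$ in question lie in an interval of length $O(\rho)$. It follows that
$$\mathbb P(\mathcal H)\ge\frac{c\,\eta\sqrt m}{\rho}\int_{\lambda_0-1}^{\lambda_0}\mathbb P\big(\text{the basis is strictly optimal at }\lambda\text{ and }j\text{ satisfies (C.8)}\big)\,d\lambda.$$

On $\mathcal H$, the basis is the unique optimal basis on an open interval of parameters, so PSM visits it. For a given basis, $\mathcal H$ holds for at most two indices $j$, one for each endpoint of that interval. Every visited basis except the last is left by a pivot.

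Sum over the bases of size at most $k$ and over $j$, and then average over the design and $M$. Step 4 gives
$$\mathbb E\big[(2N_k+2)\,\mathbf 1\{\text{(C.1) holds}\}\big]\gtrsim\frac{\eta\,m^{3/2}}{\rho}\asymp\frac{k\sqrt n}{\log^{7/2}n}.$$
Hence some fixed $M$ satisfying (C.1) attains this bound conditionally. The covariance matrix built from that $M$ proves Theorem 3.6. □
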